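\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Proposition]{prop}
\declaretheorem[name=Corollary]{cor}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Definition,style=definition]{definition}
\declaretheorem[name=Example,style=definition]{example}

\newcommand{\fand}{\otimes}
\newcommand{\fdis}{\oplus}
\newcommand{\rar}{\rightarrow}
\newcommand{\sneg}{{\sim}}
\newcommand{\val}{\upsilon}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\half}{\tfrac12}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\Con}{\mathit{Con}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}

\title{Fuzzy Equilibrium Logic with Nested Strong Negation\\
under the Stable Model Semantics}
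\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Wang proved that fuzzy equilibrium models correspond to fuzzy stable
models when strong negation is applied to atoms only. We remove this
restriction for arbitrary fuzzy conjunctions, disjunctions and implications;
as in their theorem, default negation is the standard negator. Our translation
uses the same atoms as theirs, works formula by formula, preserves truth
degrees, and has quadratic size. It adds only \L ukasiewicz operators, minimum
and the G\"odel implication. For translations that may add operators and
constants from fixed countable sets, we prove matching limits. Quadratic size
is necessary in the worst case for modular translations without auxiliary
atoms. A set of added operators that contains minimum and the \L ukasiewicz
operators yields such translations for all formulas exactly when one of its
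members is not left-continuous in its second argument. If auxiliary atoms are
allowed and only the stable models matter, the exact condition is that some
member is discontinuous. We also show that, with the product t-norm among the
usual operators and with rational constants, the existence of a stable or
equilibrium model is $\exists\forall\mathbb R$-complete.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fuzzy answer set programming combines default reasoning with truth degrees in
$[0,1]$. Two of its semantics apply to arbitrarily nested formulas. Fuzzy
equilibrium logic, due to Schockaert, Janssen and Vermeir \cite{sjv}, assigns
two intervals to every formula and has both default negation and strong
negation. The fuzzy stable model semantics of Lee and Wang \cite{lw} assigns
one number to every formula, has no strong negation, and is defined by a reduct
in the style of Ferraris \cite{fer}.

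The main theorem of Lee and Wang \cite[Theorem~7]{lw} relates the two. If each
strongly negated atom $\sneg p$ is replaced by a new atom $np$, and consistency
constraints are added, then equilibrium models turn into stable models. The
theorem assumes that strong negation occurs only in front of atoms, whereas the
logic of \cite{sjv} allows it in front of any formula. In the Boolean case the
difference is harmless, because strong negation can be pushed inwards by the
laws of Vorob'ev \cite{vor}. The same works for some fuzzy operators, but it
requires each operator to have a dual in the language. The dual of the G\"odel
implication, which is the usual rule arrow, is not a fuzzy conjunction,
disjunction or implication at all.

In this paper we prove the correspondence for the whole language
(Theorem~\ref{thm:main}). No continuity, duality or residuation is assumed of
the binary operators. The translation needs no atoms other than $p$ and $np$,
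has quadratic size, and preserves the truth degree of each formula, so it also
applies to infinite theories. On the formulas treated in \cite{lw} it is the
translation given there. It comes from a description of all the functions that
reducts can compute when minimum, the \L ukasiewicz operators and the G\"odel
implication are available (Theorem~\ref{thm:rep}).

We then show that two features of the translation cannot be avoided, as long as
the added operators and constants come from fixed countable sets. The first is
its size: for a suitable Lipschitz implication, modular translations without
auxiliary atoms need quadratic size (Theorem~\ref{thm:size}). The second is the
use of a discontinuous operator. We determine exactly which countable sets
containing minimum and the \L ukasiewicz operators suffice, both with and
without auxiliary atoms (Theorem~\ref{thm:ops}). In particular, for some
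continuous operators, nested strong negation describes sets of models that
cannot be described without it over the same operators and rational constants,
however many auxiliary atoms are used.

A further consequence concerns complexity. For the operators listed in
\cite{lw}, the existence of a stable model was known to be $\Sigma^P_2$-hard.
We show that, with rational constants, it is complete for the second level of
the theory of the reals (Theorem~\ref{thm:cx}).

Section~\ref{sec:prelim} recalls the two semantics, and Section~\ref{sec:def}
defines the kinds of translation that we compare. Section~\ref{sec:rep}
describes the functions computed by reducts. Section~\ref{sec:main} gives the
main theorem, and Section~\ref{sec:limits} its limits and the complexity
result. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and
open questions. All proofs are in the appendix.

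\section{Preliminaries}\label{sec:prelim}

\subsection{Review: Fuzzy Formulas and Their Stable Models}

We follow \cite{lw}. An \emph{operator} is a function $[0,1]^2\to[0,1]$ of one
of three kinds, where monotonicity is meant in the weak sense.
\begin{itemize}
\item A \emph{conjunction} $\fand$ is increasing, commutative and associative,
with unit $1$.
\item A \emph{disjunction} $\fdis$ is increasing, commutative and associative,
with unit $0$.
\item An \emph{implication} $\rar$ decreases in its first argument, increases
in its second, and satisfies $(1\rar y)=y$ and $(0\rar 0)=1$.
\end{itemize}
Every operator $\odot$ satisfies $1\odot1=1$. Figure~\ref{fig:ops} shows the
operators named in \cite{lw}. We put
\[
\cL=\{\fand_m,\ \fand_l,\ \fdis_l,\ \rar_l\}.
\]
Throughout the paper, $\neg$ is the standard negator $\neg x=1-x$, and it is
always available.

\begin{figure}[ht]
\centering
\begin{tabular}{|l|l|l|}
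\hline
Conjunctions & Disjunctions & Implications\\ \hline
$x\fand_l y=\max(x+y-1,0)$ & $x\fdis_l y=\min(x+y,1)$ & $x\rar_l y=\min(1-x+y,1)$\\
$x\fand_m y=\min(x,y)$ & $x\fdis_m y=\max(x,y)$ & $x\rar_s y=\max(1-x,y)$\\
$x\fand_p y=xy$ & $x\fdis_p y=x+y-xy$ & $x\rar_r y=1$ if $x\le y$, else $y$\\ \hline
\end{tabular}
\caption{The first row holds the \L ukasiewicz operators; $\rar_r$ is the
G\"odel implication.}
\label{fig:ops}
\end{figure}

A \emph{fuzzy formula} of a signature $\tau$ is built from the atoms in $\tau$
and constants in $[0,1]$ by $\neg$ and operators. It is \emph{over} $\Omega$ if
its operators belong to $\Omega$. Its \emph{size} $|G|$ is the number of nodes
of its syntax tree. An empty conjunction stands for $1$. An
\emph{interpretation} is a map $I:\tau\to[0,1]$, and $\val_I(G)$ is the value
of $G$ under $I$. We write $I\models G$ if $\val_I(G)=1$. Interpretations are
ordered pointwise, and $J<I$ means that $J\le I$ and $J\ne I$.

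The \emph{reduct} $G^I$ leaves atoms and constants unchanged, and
\[
(\neg G)^I=\val_I(\neg G),\qquad
(G\odot K)^I=(G^I\odot K^I)\fand_m\val_I(G\odot K).
\]
An interpretation $I$ is a \emph{stable model} of a set of fuzzy formulas if it
satisfies all of them and no $J<I$ satisfies all of their reducts relative to
$I$. A finite set can be identified with its conjunction under $\fand_m$.

For a pair $J\le I$ we write $G_h=\val_J(G^I)$, $G_t=\val_I(G)$ and
$\pair G=(G_h,G_t)$. Thus $\pair p=(J(p),I(p))$, $\pair c=(c,c)$, and
\begin{equation}\label{eq:pair}
\pair{\neg G}=(1-G_t,\ 1-G_t),\qquad
\pair{G\odot K}=\bigl(\min(G_h\odot K_h,\ G_t\odot K_t),\ G_t\odot K_t\bigr).
\end{equation}
By induction, $G_h\le G_t$, with equality if $J$ and $I$ agree on the atoms of
$G$. The minimum in \eqref{eq:pair} can therefore be dropped for conjunctions
and disjunctions.

\subsection{Review: Fuzzy Equilibrium Logic}

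An \emph{N5 formula} of a signature $\sigma$ is built like a fuzzy formula,
with a further connective $\sneg$ that may be applied to any formula
\cite{sjv}. A \emph{valuation} $V$ assigns to each atom $p$ and each
$w\in\{h,t\}$ a nonempty interval $V(w,p)=[V^-(w,p),V^+(w,p)]\subseteq[0,1]$,
with $V(t,p)\subseteq V(h,p)$. It is extended to formulas as follows, where
$\odot$ is a conjunction or a disjunction:
\begin{align*}
V^\pm(w,c)&=c, & V^\pm(w,\sneg F)&=1-V^\mp(w,F),\\
V^-(w,\neg F)&=1-V^-(t,F), & V^+(w,\neg F)&=1-V^-(w,F),
\end{align*}
\vspace{-2em}
\begin{align*}
V^\pm(w,F\odot K)&=V^\pm(w,F)\odot V^\pm(w,K),\\
V^+(w,F\rar K)&=V^-(w,F)\rar V^+(w,K),\\
V^-(t,F\rar K)&=V^-(t,F)\rar V^-(t,K),\\
V^-(h,F\rar K)&=\min\bigl(V^-(h,F)\rar V^-(h,K),\ V^-(t,F\rar K)\bigr).
\end{align*}
The valuation is a \emph{model} of $F$ if $V^-(h,F)=1$. It is \emph{total} if
$V(h,p)=V(t,p)$ for all $p$. An \emph{equilibrium model} of a set $\Gamma$ of
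N5 formulas is a total model of $\Gamma$ such that no other model of $\Gamma$
has the same intervals at $t$.

\section{Definitions and Examples}\label{sec:def}

Let $\sigma'=\sigma\cup\{np\mid p\in\sigma\}$ and
$\Con=\{\neg(p\fand_l np)\mid p\in\sigma\}$. A valuation $V$ determines two
interpretations of $\sigma'$:
\[
J_V(p)=V^-(h,p),\quad J_V(np)=1-V^+(h,p),\quad
I_V(p)=V^-(t,p),\quad I_V(np)=1-V^+(t,p).
\]
The map $V\mapsto(J_V,I_V)$ is a bijection from valuations onto the pairs
$J\le I$ with $I\models\Con$, and $V$ is total iff $J_V=I_V$. The theorem of
Lee and Wang says the following. Suppose that $\sneg$ occurs in $F$ only in
front of atoms, and let $F'$ result from writing $np$ for $\sneg p$. Then
$V\mapsto I_V$ is a bijection from the equilibrium models of $F$ onto the
stable models of $\{F'\}\cup\Con$.

\begin{definition}\label{def:tr}
Let $F$ be an N5 formula, $\sigma$ the set of its atoms, and $G$ a fuzzy
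formula. The atoms of $G$ outside $\sigma'$ are called \emph{auxiliary}.
\begin{itemize}
\item $G$ is an \emph{exact translation} of $F$ if it has no auxiliary atoms
and $\val_{J_V}(G^{I_V})=V^-(h,F)$ for every valuation $V$.
\item $G$ is a \emph{modular translation} of $F$ if it has no auxiliary atoms
and, for every valuation $V$, $J_V\models G^{I_V}$ iff $V$ is a model of $F$.
\item $G$ is a \emph{projective translation} of $F$ if the restrictions of its
stable models to $\sigma'$ are exactly the interpretations $I_V$ with $V$ an
equilibrium model of $F$. It is \emph{one-to-one} if distinct stable models
have distinct restrictions.
\end{itemize}
\end{definition}

An exact translation is modular. The next proposition shows that modularity is
just what is needed for a translation to be correct in every context. For a
fuzzy formula $X$ of $\sigma'$, let $\widetilde X$ result from writing
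$\sneg p$ for $np$.

\begin{restatable}{prop}{propMod}\label{prop:mod}
A fuzzy formula $G$ of $\sigma'$ is a modular translation of $F$ iff, for every
fuzzy formula $X$ of $\sigma'$, the stable models of $\{G,X\}\cup\Con$ are
exactly the interpretations $I_V$ with $V$ an equilibrium model of
$\{F,\widetilde X\}$.
\end{restatable}

\begin{example}\label{ex:godel}
Put $x=V^-(w,p)$ and $y=V^-(w,\sneg q)$. The lower value of
$\sneg(p\rar_l q)$ is $x\fand_l y$, so $p\fand_l nq$ is an exact translation of
this formula. The lower value of $\sneg(p\rar_r q)$ is $y$ if $x+y>1$, and $0$
otherwise. This function is increasing in $x$ and not commutative, and it is
not an operator.

Default negation does not solve the problem. The formula
\[
F=(0.6\rar_r p)\fand_m\bigl(0.5\rar_r\sneg(p\rar_r q)\bigr)
\]
has one equilibrium model, with $V(w,p)=[0.6,1]$ and $V(w,q)=[0,0.5]$. If we
replace $\sneg(p\rar_r q)$ by $\neg(p\rar_r\neg nq)$, which has the right truth
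value, no stable model remains. Every model has $I(nq)\ge0.5$, but $nq$ does
not occur in the reduct.
\end{example}

\section{The Functions Computed by Reducts}\label{sec:rep}

Let $\tau$ be a finite signature and let $\hat\tau=\{\hat p\mid p\in\tau\}$ be
a disjoint copy of it. For a fuzzy formula $H$ of $\tau\cup\hat\tau$, let
$H(J,I)$ be its ordinary truth value when $p$ has the value $J(p)$ and $\hat p$
has the value $I(p)$. A function of pairs $J\le I$ is \emph{definable over}
$\Omega$ if it has this form for some $H$ over $\Omega$.

By \eqref{eq:pair}, the function $f(J,I)=\val_J(G^I)$ is definable and
satisfies $f(J,I)\le f(I,I)$. Reducts seem to be restricted further, since they
freeze every negation and cap every implication. One discontinuity removes
these restrictions.

\begin{definition}
An operator $\odot$ has a \emph{left jump} if
$\sup_{y<b}(a\odot y)<a\odot b$ for some $a\in[0,1]$ and $b\in(0,1]$.
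\end{definition}

The G\"odel implication has a left jump at $a=b=\half$.

\begin{restatable}{thm}{thmRep}\label{thm:rep}
Let $\Omega\supseteq\cL$ contain an operator with a left jump, and let $\tau$
have $n\ge1$ atoms. For every fuzzy formula $H$ of $\tau\cup\hat\tau$ over
$\Omega$ there is a fuzzy formula $G$ of $\tau$ over $\Omega$, of size
$O(n|H|)$, such that
\[
\val_J(G^I)=\min\bigl(H(J,I),\,H(I,I)\bigr)\qquad\text{for all }J\le I.
\]
Hence the functions $(J,I)\mapsto\val_J(G^I)$, for $G$ of $\tau$ over $\Omega$,
are exactly the functions $f$ definable over $\Omega$ that satisfy
$f(J,I)\le f(I,I)$.
\end{restatable}

The construction has two parts. The first is a formula $T$ with
$\pair T=(1,1)$ if $J=I$ and $\pair T=(0,1)$ otherwise. Let $D$ be the
conjunction under $\fand_m$ of the choice formulas $p\fdis_l\neg p$ for
$p\in\tau$. With the G\"odel implication we can take $T=\Delta(D)$, where
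\begin{equation}\label{eq:delta}
\Delta(Z)=\bigl(\half\rar_r(\half\fand_l Z)\bigr)\fand_l
          \bigl(\half\rar_r(\half\fand_l Z)\bigr).
\end{equation}

The second part makes $T$ play the role of falsity. Let $H^\circ$ be $H$ with
the hats erased. For a fuzzy formula $E$, define $H[E]$ by the first clause
that applies:
\begin{itemize}
\item $H[E]=\neg\neg H^\circ\fdis_l E$ if $H$ contains no atom of $\tau$;
\item $p[E]=p\fdis_l E$ for $p\in\tau$;
\item $(\neg H)[E]=H[E]\rar_l E$;
\item $(H\odot K)[E]=H[E]\odot K[E]$.
\end{itemize}
Put
\[
R(H,E)=\neg\neg H^\circ\fand_m H[E].
\]
The formula of Theorem~\ref{thm:rep} is $R(H,T)$. Each formula $K[T]$ has the
value $1$ under $I$, so the caps in its reduct have no effect.

\begin{example}
Let $\tau=\{p\}$ and $H=\neg(p\rar_r0)$. The reduct of $R(H,T)$ has the value
$1$ if $J(p)>0$, and $0$ otherwise. This test is usually expressed with a new
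atom $q$ and the rules $q\leftarrow p$ and $q\leftarrow q\fdis_l q$ \cite{ap}.
\end{example}

\begin{restatable}{cor}{corQF}\label{cor:qf}
Let $\Omega\supseteq\cL\cup\{\rar_r\}$, and let $\psi(J,I)$ be a Boolean
combination of inequalities between fuzzy formulas of $\tau\cup\hat\tau$ over
$\Omega$. One can construct in polynomial time a fuzzy formula $G$ of $\tau$
over $\Omega$ such that, for $J\le I$, $J\models G^I$ iff both $\psi(J,I)$ and
$\psi(I,I)$ hold.
\end{restatable}

\section{Relation to Fuzzy Equilibrium Logic}\label{sec:main}

The clauses that define $V^\pm(w,F)$ can be transcribed into fuzzy formulas
$F^\pm_w$ of $\sigma'\cup\widehat{\sigma'}$. For atoms and constants,
\[
p^-_h=p,\qquad p^+_h=\neg np,\qquad p^-_t=\hat p,\qquad
p^+_t=\neg\widehat{np},\qquad c^\pm_w=c.
\]
For compound formulas, with $\odot$ a conjunction or a disjunction,
\begin{align*}
(\sneg F)^\pm_w&=\neg F^\mp_w, &
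(F\odot K)^\pm_w&=F^\pm_w\odot K^\pm_w,\\
(\neg F)^-_w&=\neg F^-_t, & (\neg F)^+_w&=\neg F^-_w,\\
(F\rar K)^+_w&=F^-_w\rar K^+_w, & (F\rar K)^-_t&=F^-_t\rar K^-_t,\\
(F\rar K)^-_h&=(F^-_h\rar K^-_h)\fand_m(F\rar K)^-_t.
\end{align*}
We obtain $\tr(F)$ from $F$ by replacing each maximal subformula of the form
$\sneg K$. If $K$ is an atom $p$, it is replaced by $np$. Otherwise it is
replaced by $R((\sneg K)^-_h,T)$, where $T=\Delta(D)$ is formed from the atoms
$p$ and $np$ with $p$ in $K$.

\begin{restatable}[Main theorem]{thm}{thmMain}\label{thm:main}
Let N5 formulas contain arbitrary operators and arbitrarily nested strong
negation.
\begin{itemize}
\item[(a)] For every N5 formula $F$, $\tr(F)$ is an exact translation of $F$ of
size $O(|F|^2)$. Apart from the operators and constants of $F$, it contains
only operators in $\cL\cup\{\rar_r\}$ and the constants $\half$ and $1$.
\item[(b)] For every set $\Gamma$ of N5 formulas of a signature $\sigma$,
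finite or infinite, $V\mapsto I_V$ is a bijection from the equilibrium models
of $\Gamma$ onto the stable models of $\{\tr(F)\mid F\in\Gamma\}\cup\Con$.
\end{itemize}
\end{restatable}

If strong negation occurs only in front of atoms, then $\tr(F)=F'$, and
part~(b) gives \cite[Theorem~7]{lw}. Part~(a) is also a normal form within
fuzzy equilibrium logic. Writing $\sneg p$ for $np$ in $\tr(F)$ gives a formula
that has the same lower values as $F$ and applies $\sneg$ only to atoms.

\begin{example}
The translation of $\sneg(p\rar_r q)$ is
\[
\neg\neg\neg(p\rar_r\neg nq)\ \fand_m\
\Bigl(\bigl((p\fdis_l T)\rar_r((nq\fdis_l T)\rar_l T)\bigr)\rar_l T\Bigr).
\]
Take $I(p)=0.6$ and $I(nq)=0.5$, as in Example~\ref{ex:godel}, and let $J$
lower $nq$ to $0.45$. Then $\pair T=(0,1)$, and the reduct has the value
$\min(0.5,\,1-(0.6\rar_r0.55))=0.45$ under $J$. This is below the threshold
$0.5$ in $F$, so $J$ does not refute the stability of $I$.
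\end{example}

\section{Some Limits and Consequences}\label{sec:limits}

\subsection{Theorem on the Size of Translations}

For an implication $\Rightarrow$ and $n\ge1$, consider the formulas
\[
A_0=p_1\fand_m\dots\fand_m p_n,\qquad A_{i+1}=\sneg(A_i\Rightarrow0),\qquad
F_n=r\rar_l A_n,
\]
where $r,p_1,\dots,p_n$ are atoms. The size of $F_n$ is $O(n)$.

\begin{restatable}{thm}{thmSize}\label{thm:size}
Let $\cB$ be a countable set of operators and $\cK$ a countable set of
constants. There is a Lipschitz implication $\Rightarrow$ such that, for every
$n\ge1$, every modular translation of $F_n$ over $\cB\cup\{\Rightarrow\}$ with
constants in $\cK$ has size greater than $n^2$.
\end{restatable}

Thus the bound in Theorem~\ref{thm:main}(a) is optimal up to a constant factor,
even if truth degrees need not be preserved and countably many further
operators may be used.

\subsection{Theorem on the Added Operators}

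\begin{definition}
A set $\cB$ of operators \emph{supports} translations of a given kind if there
is a countable set $\cK$ of constants such that every N5 formula $F$ has a
translation of that kind whose operators and constants occur in $F$, $\cB$ or
$\cK$.
\end{definition}

\begin{restatable}{thm}{thmOps}\label{thm:ops}
Let $\cB\supseteq\cL$ be a countable set of operators.
\begin{itemize}
\item[(a)] $\cB$ supports modular translations iff some member of $\cB$ has a
left jump. In that case it supports exact translations of quadratic size.
\item[(b)] $\cB$ supports projective translations iff some member of $\cB$ is
discontinuous. In that case it supports one-to-one projective translations of
quadratic size with one auxiliary atom, and of linear size with linearly many.
\end{itemize}
In both negative cases there is, for each countable $\cK$, a counterexample
with one atom and one operator outside $\cL$. This operator is Lipschitz, and
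it may be required to be a conjunction or to be an implication.
\end{restatable}

Since the counterexample can use an implication, it does not help to admit the
De Morgan duals of all the conjunctions and disjunctions involved.

\begin{example}
The set $\cL\cup\{\rar_r\}$ supports exact translations. The nilpotent minimum,
whose value is $\min(x,y)$ if $x+y>1$ and $0$ otherwise, is discontinuous and
has no left jump. Together with $\cL$ it supports projective translations, but
not modular ones. The operators of Figure~\ref{fig:ops} other than $\rar_r$
support neither. These statements concern inputs with arbitrary operators;
particular inputs may need less, as $\sneg(p\rar_l q)$ does in
Example~\ref{ex:godel}.
\end{example}

\subsection{Theorem on Complexity}

The class $\exists\forall\mathbb R$ consists of the problems that reduce in
polynomial time to the truth of $\exists\forall$-sentences in the ordered field
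of real numbers \cite{ss}.

\begin{restatable}{thm}{thmCx}\label{thm:cx}
Let $\Omega\supseteq\cL\cup\{\rar_r\}$ be finite, and let all constants be
rational and written in binary. The following problems are equivalent under
polynomial-time many-one reductions:
\begin{itemize}
\item[(i)] whether an N5 formula over $\Omega$ has an equilibrium model;
\item[(ii)] whether a fuzzy formula over $\Omega$ has a stable model;
\item[(iii)] whether an $\exists\forall$-sentence with rational constants is
true in $([0,1],\le,\neg,\Omega)$.
\end{itemize}
If $\Omega$ also contains $\fand_p$ and consists of operators from
Figure~\ref{fig:ops}, these problems are $\exists\forall\mathbb R$-complete.
\end{restatable}

\section{Other Related Work}\label{sec:related}

The closest result is \cite[Theorem~7]{lw}. We take from it the constraints
$\Con$ and the correspondence between valuations and interpretations; the
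fuzzy choice formulas are also from \cite{lw}. Replacing strongly negated atoms
by new atoms goes back to Gelfond and Lifschitz \cite{gl}. Kettmann et al.\
\cite{kshs} recently gave a general fixpoint semantics for fuzzy programs with
both negations, in a syntax that again applies strong negation only to atoms.
B\'ilkov\'a, Frittella and Kozhemiachenko \cite{bfk} study nested strong
negation over \L ukasiewicz and G\"odel logic, in a monotonic setting without
reducts.

Theorem~\ref{thm:rep} is a many-valued counterpart of a theorem of Cabalar and
Ferraris \cite[Theorem~2]{cf}, which describes the sets of Boolean
here-and-there interpretations that formulas can define. Their construction
uses one rule for each countermodel, which is not possible over $[0,1]$.
Expressing the two worlds by two copies of the atoms is standard; see
\cite{ptw} and \cite[Theorem~2]{lw}. Theorem~\ref{thm:rep} reverses that
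encoding. The map $H\mapsto H[E]$ adapts Friedman's $A$-translation \cite{fri},
and its behavior at $J=I$ resembles the saturation technique of Eiter and
Gottlob \cite{eg}. On ordinary truth values, \eqref{eq:delta} is the projection
of Baaz \cite{baaz}.

Proposition~\ref{prop:mod} is a version of the characterization of strong
equivalence by Lifschitz, Pearce and Valverde \cite{lpv}, which was extended to
fuzzy equilibrium logic in \cite{sjv}. We include it to justify
Definition~\ref{def:tr}. The proof of Theorem~\ref{thm:size} counts occurrences
of one atom at a time, as in Nechiporuk's method \cite{nec}. The operators in
Theorems~\ref{thm:size} and~\ref{thm:ops} are built in stages, in the manner of
oracle constructions \cite{bgs}. The rule $e\leftarrow e\fdis_l e$, which we
use to make an atom Boolean, is a common device; see \cite{ap}.

The complexity results in \cite{sjv,bsvd,ap} concern the polynomial hierarchy,
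and the $\Sigma_2^P$-hardness quoted in \cite{lw} is from \cite{sjv}. We know
of no earlier completeness result for stable models that covers the product
together with the \L ukasiewicz operators.

\section{Conclusion}\label{sec:concl}

With the standard negator as default negation, the fuzzy stable model semantics
captures all of fuzzy equilibrium logic, including nested strong negation over
arbitrary operators. One new atom for each original atom is enough. The
translation has quadratic size and uses one discontinuous operator, and both
features are necessary in the sense of Theorems~\ref{thm:size}
and~\ref{thm:ops}.

The lower bounds use operators constructed for the purpose. We do not know the
optimal size for inputs restricted to Figure~\ref{fig:ops}, or for projective
translations without auxiliary atoms.

\appendix

\section{Proofs}

\subsection{Proofs of Theorem~\ref{thm:rep} and Corollary~\ref{cor:qf}}

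Let $J\le I$ be interpretations of a signature that includes $\tau$. We use the
following condition on a formula $E$ at the pair $(J,I)$:
\begin{equation}\label{eq:test}
\pair E=\begin{cases}(1,1)&\text{if $J$ and $I$ agree on $\tau$,}\\
(0,1)&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:sim}
Let $H$ be a fuzzy formula of $\tau\cup\hat\tau$.
\begin{itemize}
\item[(i)] If $\pair E=(0,1)$, then $\pair{H[E]}=(H(J,I),1)$.
\item[(ii)] If $\pair E=(1,1)$, then $\pair{H[E]}=(1,1)$.
\item[(iii)] If \eqref{eq:test} holds, then $R(H,E)_h=\min(H(J,I),H(I,I))$.
\end{itemize}
\end{lemma}

\begin{proof}
Both components of $\pair{\neg\neg H^\circ}$ equal $H(I,I)$. We prove (i) by
induction on $H$, using \eqref{eq:pair}.
\begin{itemize}
\item $H$ has no atom of $\tau$. Then $\pair{H[E]}=(H(I,I),1)$, and
$H(I,I)=H(J,I)$.
\item $H$ is $p\in\tau$. Then $\pair{p\fdis_l E}=(J(p),1)$.
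\item $H$ is $\neg K$. The second component is $1\rar_l1=1$, and the first is
$K(J,I)\rar_l0=1-K(J,I)$.
\item $H$ is $K\odot K'$. The second component is $1\odot1=1$, and the first is
$\min(K(J,I)\odot K'(J,I),1)=H(J,I)$.
\end{itemize}
Part (ii) follows by the same induction from $x\fdis_l1=1$ and $1\odot1=1$.
Part (iii) follows from (i) if $J$ and $I$ differ on $\tau$. Otherwise
$H(J,I)=H(I,I)$, and it follows from (ii).
\end{proof}

We write $Z^{(k)}$ for the conjunction of $k$ copies of $Z$ under $\fand_l$. If
$Z$ has the value $z$, then $Z^{(k)}$ has the value $\max(0,1-k(1-z))$.

\begin{lemma}\label{lem:test}
If $\odot$ has a left jump, there is a formula $T$ of $\tau$ over
$\cL\cup\{\odot\}$, of size $O(|\tau|+1)$, that satisfies \eqref{eq:test} at
every pair. Its constants come from a finite set that depends only on $\odot$.
For $\rar_r$ one can take $T=\Delta(D)$.
\end{lemma}

\begin{proof}
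We have $\pair{p\fdis_l\neg p}=(1-I(p)+J(p),1)$. So $D_t=1$, and $D_h=1$ iff
$J$ and $I$ agree on $\tau$. Choose $a$ and $b>0$ such that $s=a\odot b$
exceeds $s'=\sup_{y<b}(a\odot y)$, and choose $k$ with $k(s-s')\ge1$. Put
\[
Z=\bigl(a\odot(b\fand_l D)\bigr)\fdis_l(1-s),\qquad T=Z^{(k)}.
\]
Then $Z_t=1$ and $T_t=1$. If $J$ and $I$ agree on $\tau$, then $T_h=T_t$.
Otherwise $b\fand_l D_h<b$, so $Z_h\le1-(s-s')$ and $T_h=0$. For $\rar_r$ take
$a=b=s'=\half$, $s=1$ and $k=2$, and omit the disjunct $0$.
\end{proof}

\thmRep*

\begin{proof}
By Lemmas~\ref{lem:sim} and~\ref{lem:test}, $G=R(H,T)$ has the stated value. It
consists of at most $|H|$ copies of $T$ and $O(|H|)$ other nodes. If
$H(J,I)\le H(I,I)$ for all $J\le I$, then $G_h=H(J,I)$.

Conversely, for any $G$, the value $G_t$ is defined by $G$ with all atoms
hatted. The recursion \eqref{eq:pair} then gives a formula of size $O(|G|^2)$
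over $\Omega$ that defines $G_h$. Finally, $\val_J(G^I)\le G_t=\val_I(G^I)$.
\end{proof}

\corQF*

\begin{proof}
The ordinary value of $\Delta(Z)$ is $1$ if $Z$ has the value $1$, and $0$
otherwise. In $\psi$, replace each inequality $K\le K'$ by
$\Delta(K\rar_l K')$, and express the Boolean connectives by $\neg$ and
$\fand_m$. This gives a formula $H$ of linear size that defines the indicator
function of $\psi$. Take $G=R(H,\Delta(D))$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:mod}}

For a valuation $V$, let $\overline V$ be the total valuation with the same
intervals at $t$. It corresponds to the pair $(I_V,I_V)$.

\begin{lemma}\label{lem:n5}
Let $F$ be an N5 formula and $V$ a valuation.
\begin{itemize}
\item[(i)] $F^\pm_w(J_V,I_V)=V^\pm(w,F)$.
\item[(ii)] $\overline V^\pm(h,F)=\overline V^\pm(t,F)=V^\pm(t,F)$.
\item[(iii)] $V^-(h,F)\le V^-(t,F)$ and $V^+(t,F)\le V^+(h,F)$.
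\end{itemize}
\end{lemma}

\begin{proof}
Each part is an induction on $F$. For (i), the clauses for $F^\pm_w$ are those
for $V^\pm(w,F)$. For (ii), the clauses at $t$ refer only to $t$, and the
clauses at $h$ reduce to them when the subformulas have equal values at $h$ and
$t$. For (iii), atoms and constants are immediate, and the other cases are as
follows.
\begin{itemize}
\item Strong negation exchanges the two inequalities.
\item Conjunctions and disjunctions are increasing.
\item For $\neg K$ the lower values are equal, and the inequality for the upper
values follows from $V^-(h,K)\le V^-(t,K)$.
\item For $K\rar K'$ the first inequality is part of the definition. The second
follows from $V^-(h,K)\le V^-(t,K)$ and $V^+(t,K')\le V^+(h,K')$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:exact}
Let $F$ be an N5 formula with set of atoms $\sigma$, and let $\tau=\sigma'$.
Suppose that $(J,I)$ restricts to $(J_V,I_V)$ on $\tau$ and that $E$ satisfies
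\eqref{eq:test} at $(J,I)$. Then
\[
\pair{R(F^-_h,E)}=\bigl(V^-(h,F),\,V^-(t,F)\bigr).
\]
The size of $R(F^-_h,E)$ is $O(|F|^2+|F|\,|E|)$.
\end{lemma}

\begin{proof}
Put $H=F^-_h$. By Lemma~\ref{lem:n5},
\[
H(J,I)=V^-(h,F)\le V^-(t,F)=\overline V^-(h,F)=H(I,I).
\]
Lemma~\ref{lem:sim} now gives both components.

Each formula $K^\pm_t$ has size $O(|K|)$, because its clause uses each
immediate subformula once. The clause for $K^\pm_h$ uses each immediate
subformula at most once with subscript $h$, and inserts at most one formula
with subscript $t$. So $H$ consists of $O(|F|)$ nodes together with $O(|F|)$
inserted formulas, each of size $O(|F|)$ and without atoms of $\tau$. The
recursion for $H[E]$ does not enter the inserted formulas. It therefore
introduces only $O(|F|)$ copies of $E$.
\end{proof}

\begin{lemma}\label{lem:corr}
If $G_F$ is a modular translation of $F$ for each $F\in\Gamma$, then
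$V\mapsto I_V$ is a bijection from the equilibrium models of $\Gamma$ onto the
stable models of $\{G_F\mid F\in\Gamma\}\cup\Con$.
\end{lemma}

\begin{proof}
The values of a formula depend only on its own atoms, so modularity persists in
a larger signature. The reduct of a member of $\Con$ is its value under $I$.
Hence the pairs $J\le I$ in which $J$ satisfies all the reducts are exactly the
pairs $(J_V,I_V)$ with $V$ a model of $\Gamma$. An interpretation $I$ is stable
iff $(I,I)$ is such a pair and is the only one with second component $I$. This
says that the total valuation corresponding to $(I,I)$ is an equilibrium model.
\end{proof}

\thmMain*

\begin{proof}
(a) We show by induction on $F$ that $\pair{\tr(F)}=(V^-(h,F),V^-(t,F))$ at the
pair $(J_V,I_V)$.
\begin{itemize}
\item $F$ is an atom, a constant or $\sneg p$. This is the definition of $J_V$
and $I_V$.
\item $F$ is any other formula $\sneg K$. Apply Lemmas~\ref{lem:test}
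and~\ref{lem:exact}.
\item $F$ is $\neg K$ or $K\odot K'$. The clauses for $V^-$ refer only to lower
values of the subformulas, and they coincide with \eqref{eq:pair}.
\end{itemize}
By Lemma~\ref{lem:exact}, a maximal subformula $\sneg K$ is replaced by a
formula of size $O(|K|^2)$. These subformulas are disjoint, so the total size
is $O(|F|^2)$. The claim about operators and constants is read off the
construction.

(b) Apply (a) and Lemma~\ref{lem:corr}.
\end{proof}

\propMod*

\begin{proof}
($\Rightarrow$) Since $X=\tr(\widetilde X)$, this is a case of
Lemma~\ref{lem:corr}.

($\Leftarrow$) Fix $V$ and write $(J,I)$ for $(J_V,I_V)$. By
Corollary~\ref{cor:qf}, with the values of $J$ and $I$ as constants, there is a
formula $X$ such that the interpretations $J'\le I$ that satisfy $X^I$ are
exactly $J$ and $I$. By Theorem~\ref{thm:main}(a), the models of $\widetilde X$
that agree with $V$ at $t$ are exactly $V$ and $\overline V$.

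If $V$ is total, the hypothesis for this $X$ says that $I\models G$ iff $V$ is
a model of $F$. Now let $V$ not be total. If $I\not\models G$, then
$\overline V$ is not a model of $F$, by the total case. Then $J\not\models G^I$
because $G_h\le G_t$, and $V$ is not a model of $F$ by Lemma~\ref{lem:n5}. If
$I\models G$, then $\overline V$ is a model of $F$, and the hypothesis says
that $J\not\models G^I$ iff $V$ is not a model of $F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}

For a strictly increasing function $\theta:[0,1]\to[0,1]$ with $\theta(0)=0$
and $\theta(1)=1$, put
\[
x\Rightarrow y=1-\theta(x)(1-y).
\]
This is an implication, and it is Lipschitz if $\theta$ is. For every formula
$A$,
\begin{equation}\label{eq:theta}
V^-(w,\sneg(A\Rightarrow0))=\theta(V^-(w,A)).
\end{equation}
In this subsection $\Rightarrow$ is a symbol whose meaning varies with
$\theta$, and $\theta$ always ranges over functions of this kind.

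A \emph{table} is a finite partial function from $[0,1]$ to $[0,1]$ that
contains $(0,0)$ and $(1,1)$ and has all its difference quotients in the open
interval $(\half,2)$. Adding a point of its piecewise linear interpolant to a
table gives a table. So does a sufficiently small change of either coordinate
of a point other than $(0,0)$ and $(1,1)$.

\begin{lemma}\label{lem:table}
Let $1\le j\le n$, and let $G$ be a fuzzy formula over
$\cB\cup\{\Rightarrow\}$, without auxiliary atoms for $F_n$, in which $p_j$
occurs at most $n$ times. Every table extends to a table $s$ such that $G$ is
not a modular translation of $F_n$ for any $\theta$ that extends $s$.
\end{lemma}

\begin{proof}
We enlarge the given table in three steps.

\emph{Step 1.} Choose $c\in(0,1)$ outside its range. Let $I(r)=c$, let
$I(p_i)=1$ for all $i$, and let $I$ be $0$ on $nr$ and on all $np_i$. Evaluate
the subformulas of $G$ under $I$ from the leaves upwards. Whenever $\theta$ is
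needed at a new argument, add that argument to the table with a value different
from $c$. The resulting table $s_0$ determines $K_t$ for every subformula $K$,
and $c$ is not in its range.

\emph{Step 2.} Put $x_n=c$. For $i=n-1,\dots,0$, add a point $(x_i,x_{i+1})$
such that $x_i\in(0,1)$ is a new argument and lies outside the range of the
enlarged table. This is possible. Since $x_{i+1}$ is outside the current range,
its preimage under the interpolant is a new argument, and we can move this
preimage slightly to avoid finitely many values. The numbers
$x_0,\dots,x_{n-1}$ are distinct and lie outside the domain of $s_0$.

Let $J$ agree with $I$ except that $J(p_j)=x_0$. Since $I\models\Con$, the pair
$(J,I)$ corresponds to a valuation $V$. By \eqref{eq:theta}, $V^-(t,A_n)=1$ and
$V^-(h,A_n)=\theta^n(x_0)$, where $\theta^n$ is the $n$-th iterate. So $V$ is a
model of $F_n$ iff $\theta^n(x_0)\ge c$.

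\emph{Step 3.} Compute the values $K_h$ at $(J,I)$ from the leaves upwards. An
occurrence of a subformula $K\Rightarrow K'$ falls under one of three cases.
\begin{itemize}
\item $p_j$ does not occur in $K$. Then $K_h=K_t$, and $\theta(K_h)$ is given
by $s_0$.
\item $p_j$ does not occur in $K'$. Then $K'_h=K'_t$ and $K_h\le K_t$, so
$(K_h\Rightarrow K'_h)\ge(K_t\Rightarrow K'_t)$. By \eqref{eq:pair} the value
is $K_t\Rightarrow K'_t$, whatever $\theta(K_h)$ is.
\item $p_j$ occurs in both $K$ and $K'$. We look up $\theta(K_h)$, first adding
the argument $K_h$ to the table if it is absent.
\end{itemize}
In the syntax tree of $G$, the paths from the root to the occurrences of $p_j$
form a tree with at most $n$ leaves. This tree has at most $n-1$ branching
nodes. Hence the third case arises at most $n-1$ times, and some $x_i$ with
$i<n$ is never looked up.

Let $s_1$ be the table after Step~3, and let $s_2$ be a table obtained from it
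by slightly lowering the value at $x_i$. Both extend $s_0$. The value $G_h$ is
the same for all $\theta$ that extend $s_1$ or $s_2$. If $\theta$ extends
$s_1$, then $\theta^n(x_0)=c$. If $\theta$ extends $s_2$, then
\[
\theta^n(x_0)=\theta^{n-i-1}(\theta(x_i))<\theta^{n-i-1}(x_{i+1})=c.
\]
So $V$ is a model of $F_n$ in the first case and not in the second. Take
$s=s_2$ if $G_h=1$, and $s=s_1$ otherwise.
\end{proof}

\thmSize*

\begin{proof}
There are countably many triples $(n,j,G)$ as in Lemma~\ref{lem:table} with the
constants of $G$ in $\cK$. Starting from $\{(0,0),(1,1)\}$, apply the lemma to
each triple in turn. The union of the resulting tables has all its difference
quotients in $(\half,2)$. Extend it by continuity to the closure of its domain,
and linearly on the remaining intervals. The resulting $\theta$ has difference
quotients in $[\half,2]$, so it is strictly increasing and Lipschitz. For this
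$\theta$, a modular translation of $F_n$ over $\cB\cup\{\Rightarrow\}$ with
constants in $\cK$ contains each of $p_1,\dots,p_n$ more than $n$ times.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ops}}

We first show that any discontinuity lets one auxiliary atom take the place of
$T$.

\begin{lemma}\label{lem:aux}
Let $\odot$ be discontinuous and let $e\notin\tau$. There is a formula $S$ of
$\tau\cup\{e\}$ over $\cL\cup\{\odot\}$, of size $O(|\tau|+1)$, such that
$S_h=1$ iff $E=e$ satisfies \eqref{eq:test}. Its constants come from a finite
set that depends only on $\odot$.
\end{lemma}

\begin{proof}
An operator that is continuous in each argument separately is continuous.
Indeed, given $(a,b)$, take a neighborhood $[y_0,y_1]$ of $b$ in $[0,1]$ such
that $a\odot y_0$ and $a\odot y_1$ are close to $a\odot b$. For $x$ near $a$,
so are $x\odot y_0$ and $x\odot y_1$, and $x\odot y$ lies between them for
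$y\in[y_0,y_1]$.

Hence, for some $a$, one of the functions $g(z)=a\odot z$ and $g(z)=z\odot a$
is discontinuous at some point $c$. As $g$ is monotone, there is $\gamma>0$
such that $|g(z)-g(c)|\ge\gamma$ either for all $z<c$, where $c>0$, or for all
$z>c$, where $c<1$. Let $Y$ be the conjunction under $\fand_m$ of the formulas
$\hat p\rar_l p$ for $p\in\tau$. Put $Z=c\fand_l Y$ in the first case and
$Z=c\fdis_l\neg Y$ in the second. Choose $k$ with $k\gamma\ge1$, and put
\[
N=\neg\Bigl(\bigl((g(Z)\rar_l g(c))\fand_m(g(c)\rar_l g(Z))\bigr)^{(k)}\Bigr).
\]
If $J$ and $I$ agree on $\tau$, then $Z(J,I)=c$ and $N(J,I)=0$. Otherwise
$Z(J,I)$ lies strictly on the chosen side of $c$, and $N(J,I)=1$. Let
\[
S=\neg\neg e\ \fand_m\ ((e\fdis_l e)\rar_l e)\ \fand_m\ (e\rar_l D)\
\fand_m\ N[e].
\]
The reducts of the first two conjuncts are satisfied iff $I(e)=1$ and
$J(e)\in\{0,1\}$. Assume this. If $J(e)=1$, then $N[e]_h=1$ by
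Lemma~\ref{lem:sim}(ii), and $(e\rar_l D)_h=1$ iff $J$ and $I$ agree on $\tau$.
If $J(e)=0$, then $(e\rar_l D)_h=1$, and by Lemma~\ref{lem:sim}(i),
$N[e]_h=1$ iff they differ on $\tau$.
\end{proof}

The negative results rest on the fact that a reduct evaluates an operator only
at arguments that are at most their values under $I$. Fix $u\in(0,1)$. A
\emph{$\delta$-variant} of an operator $\odot$ is an operator that agrees with
it at all $(x,y)$ with $y\notin(u,u+\delta)$ and differs from it by at most
$\delta$ everywhere. We write $\|I-J\|=\max_p|I(p)-J(p)|$.

\begin{lemma}\label{lem:local}
Let $G$ be a fuzzy formula of a finite signature, $\odot$ an operator symbol,
$I$ an interpretation, and $u\in(0,1)$.
\begin{itemize}
\item[(i)] Suppose that no operator of $G$ has a left jump. There is
$\varepsilon>0$ such that replacing $\odot$ by an $\varepsilon$-variant changes
neither $K_t$ nor $K_h$, for any subformula $K$ and any $J\le I$ with
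$\|I-J\|\le\varepsilon$.
\item[(ii)] Suppose that all operators of $G$ are continuous and that $I$ is a
stable model of $G$. There is $\delta>0$ such that $I$ remains stable when
$\odot$ is replaced by any $\delta$-variant.
\end{itemize}
Both conclusions persist when $\varepsilon$ or $\delta$ is decreased.
\end{lemma}

\begin{proof}
(i) We first show by induction that $K_h$ tends to $K_t$ as $J$ tends to $I$.
This is clear for atoms, constants and negations. For an implication,
\[
K_t\rar K'_h\ \le\ (K\rar K')_h\ \le\ K_t\rar K'_t,
\]
and the left side tends to the right side because there is no left jump. A
conjunction or disjunction $*$ without a left jump is left-continuous in each
argument, by commutativity. It is then jointly continuous from below. Indeed,
given $(a,b)$ and $\gamma>0$, first lower $b$ to $y$ and then lower $a$ to $x$,
strictly unless the coordinate is $0$, so that $x*y>a*b-\gamma$. Monotonicity
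gives the same bound on $[x,a]\times[y,b]$. This completes the induction.

Now consider an occurrence of $K\odot K'$. If $K'_t\le u$, then $K'_h\le u$ for
all $J\le I$. If $K'_t>u$, then for all small $\varepsilon$ we have
$K'_t\ge K'_h>u+\varepsilon$ whenever $\|I-J\|\le\varepsilon$. Choose one
$\varepsilon$ that works for all occurrences. For such $J$, the evaluation of
$G$ never applies $\odot$ to a second argument in $(u,u+\varepsilon)$. By
induction on subformulas, an $\varepsilon$-variant gives the same values.

(ii) Take $\varepsilon$ from (i) and consider $\delta\le\varepsilon$. For a
$\delta$-variant, all values $K_t$ are unchanged, so $I$ is still a model. Also
no $J<I$ with $\|I-J\|\le\varepsilon$ satisfies the new reduct.

It remains to treat the compact set $X=\{J\le I\mid\|I-J\|\ge\varepsilon\}$.
The original $G_h$ is continuous in $J$ and is below $1$ on $X$. So
$G_h\le1-\gamma$ on $X$ for some $\gamma>0$. We claim that the change in each
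$K_h$ tends to $0$ with $\delta$, uniformly in $J$ and in the variant. Atoms,
constants and negations do not change. At a binary node, the original operator
is uniformly continuous, the variant adds an error of at most $\delta$, and the
minimum in \eqref{eq:pair} is taken with an unchanged number. The claim follows
by induction. For small $\delta$, the new $G_h$ is therefore below $1$ on $X$.
\end{proof}

We now define the counterexamples. A \emph{family} is a set $\cE$ of pairwise
disjoint nonempty open subintervals of $(0,\half)$. Put
\[
x\fand_\cE y=\begin{cases}\max(a,\,x+y-b)&\text{if }x,y\in(a,b)\in\cE,\\
\min(x,y)&\text{otherwise.}\end{cases}
\]
This is an ordinal sum of copies of $\fand_l$, and an ordinal sum of t-norms is
a t-norm \cite[Chapter~3]{kmp}, that is, a conjunction. It is $1$-Lipschitz in
each argument. Let $d(y)=y\fand_\cE y$ and
\[
x\rar_\cE y=\max\bigl(y,\ x\rar_l d(y)\bigr).
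\]
Since $d$ is increasing and Lipschitz, and $d(y)\le y$, this is a Lipschitz
implication.

From now on, either $\odot_\cE$ always means $\fand_\cE$ and $A$ is
$p\odot_\cE p$, or $\odot_\cE$ always means $\rar_\cE$ and $A$ is
$\half\odot_\cE p$. In both cases let
\[
F_\cE=\sneg A\ \fdis_l\ \neg\sneg A.
\]
For $u\le z$, let $V_{z,u}$ be the valuation that gives $p$ the interval
$[0,z]$ at $h$ and $[0,u]$ at $t$. It corresponds to the pair $(I_z,I_u)$,
where $I_u(p)=0$ and $I_u(np)=1-u$.

\begin{lemma}\label{lem:fam}
Let $\cE$ be a family and let $0<u<\half$.
\begin{itemize}
\item[(i)] If some interval $(u,u+\delta)$ with $\delta>0$ meets no member of
$\cE$, then no $V_{z,u}$ with $z>u$ is a model of $F_\cE$, and $V_{u,u}$ is an
equilibrium model.
\item[(ii)] If $(u,u+2\eta)\in\cE$, then $V_{u+\eta,u}$ is a model of $F_\cE$,
and $V_{u,u}$ is not an equilibrium model.
\item[(iii)] If a family $\cE'$ arises from $\cE$ by adding subintervals of
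$(u,u+\delta)$, then $\odot_{\cE'}$ is a $\delta$-variant of $\odot_\cE$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $V^+(w,A)=g(V^+(w,p))$, where $g=d$ for the conjunction and
$g=\min(1,\half+d)$ for the implication. In both cases $g$ is increasing, and
$g-d$ is constant on $[0,\half]$. The lower value of $F_\cE$ at $h$ under
$V_{z,u}$ is $1-g(z)+g(u)$. So $V_{z,u}$ is a model iff $g(z)=g(u)$. The
valuations $V_{z,u}$ with $z\ge u$ are all the valuations that agree with
$V_{u,u}$ at $t$.

In (i), $d(z)=z>u\ge d(u)$ for $z$ slightly above $u$, so $g(z)>g(u)$ for all
$z>u$. In (ii), $d(u+\eta)=u=d(u)$. In (iii), the conjunction changes only when
both arguments lie in an added interval $(a,b)$, and then its old and new
values lie in $[a,b]$. Hence $d(y)$, and with it $x\rar_\cE y$, changes only
for $y\in(u,u+\delta)$, and by at most $\delta$.
\end{proof}

A \emph{stage} is a pair $(\cE,W)$, where $\cE$ is a family and
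$W\subseteq(0,\half)$ is a nonempty open interval that meets no member of
$\cE$. Its \emph{completions} are the families obtained by adding subintervals
of $W$ to $\cE$. A stage $(\cE',W')$ \emph{extends} $(\cE,W)$ if $\cE'$ is a
completion of $(\cE,W)$ and $W'\subseteq W$. For a formula $G$ over $\cB$ and
one further symbol $\odot$, let $G_\cE$ be $G$ with $\odot$ read as
$\odot_\cE$.

\begin{lemma}\label{lem:stage}
Let $G$ be such a formula and let $(\cE,W)$ be a stage.
\begin{itemize}
\item[(i)] If no member of $\cB$ has a left jump, the stage has an extension
such that $G_{\cE^*}$ is not a modular translation of $F_{\cE^*}$ for any of
its completions $\cE^*$.
\item[(ii)] If all members of $\cB$ are continuous, the same holds for
projective translations.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W=(a,b)$ and choose $a<u<m<b$.

(i) We may assume that $G$ has no auxiliary atoms. Apply
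Lemma~\ref{lem:local}(i) to $G_\cE$, $I_u$ and $u$, and decrease $\varepsilon$
so that $u+\varepsilon<m$. Put $\eta=\varepsilon/4$ and
$W'=(u+2\eta,u+\varepsilon)$. Let $\cE'=\cE$ if
$I_{u+\eta}\models(G_\cE)^{I_u}$, and $\cE'=\cE\cup\{(u,u+2\eta)\}$ otherwise.

Let $\cE^*$ be a completion of $(\cE',W')$. By Lemma~\ref{lem:fam}(iii),
$\odot_{\cE^*}$ is an $\varepsilon$-variant of $\odot_\cE$. So $I_{u+\eta}$
satisfies $(G_{\cE^*})^{I_u}$ in the first case and not in the second. By
Lemma~\ref{lem:fam}(i) and (ii), $V_{u+\eta,u}$ is a model of $F_{\cE^*}$ in
the second case and not in the first.

(ii) The signature consists of $p$, $np$ and the finitely many auxiliary atoms
of $G$. There are two cases.

\emph{Case 1: for no completion $\cF$ of $(\cE,(m,b))$ does $G_\cF$ have a
stable model that extends $I_u$.} Take the stage $(\cE,(m,b))$. For each of its
completions $\cE^*$, the interval $(u,m)$ meets no member of $\cE^*$. So
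$V_{u,u}$ is an equilibrium model of $F_{\cE^*}$ by Lemma~\ref{lem:fam}(i), but
no stable model of $G_{\cE^*}$ extends $I_u$.

\emph{Case 2: for some completion $\cF$ of $(\cE,(m,b))$, a stable model $I$ of
$G_\cF$ extends $I_u$.} Apply Lemma~\ref{lem:local}(ii) to $G_\cF$, $I$ and
$u$, and decrease $\delta$ so that $u+\delta<m$. Take the stage
\[
\bigl(\cF\cup\{(u,u+\delta/2)\},\ (u+\delta/2,\,u+\delta)\bigr).
\]
For each of its completions $\cE^*$, the operator $\odot_{\cE^*}$ is a
$\delta$-variant of $\odot_\cF$. So $I$ is a stable model of $G_{\cE^*}$, but
$V_{u,u}$ is not an equilibrium model of $F_{\cE^*}$, by
Lemma~\ref{lem:fam}(ii).
\end{proof}

\thmOps*

\begin{proof}
\emph{Sufficiency in (a).} Let $T$ be given by Lemma~\ref{lem:test} for
$\tau=\sigma'$. By Lemma~\ref{lem:exact}, $R(F^-_h,T)$ is an exact translation
of quadratic size.

\emph{Sufficiency in (b).} Let $S$ be given by Lemma~\ref{lem:aux} for
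$\tau=\sigma'$, and let $G$ be the conjunction of $S$, $R(F^-_h,e)$ and the
members of $\Con$. By Lemmas~\ref{lem:exact} and~\ref{lem:aux}, a pair $J\le I$
has $J\models G^I$ iff
\begin{itemize}
\item it restricts to $(J_V,I_V)$ for a model $V$ of $F$, and
\item $I(e)=1$, while $J(e)=1$ if $V$ is total and $J(e)=0$ otherwise.
\end{itemize}
These pairs are in bijection with the models $V$ of $F$. The component $I$
determines, and is determined by, the intervals of $V$ at $t$, and $J=I$ iff
$V$ is total. As in Lemma~\ref{lem:corr}, the stable models of $G$ are
therefore the interpretations $I_V\cup\{(e,1)\}$ with $V$ an equilibrium model.
The size of $G$ is quadratic.

To obtain linear size, introduce atoms $a^\pm_K$ for the subformulas $K$ of
$F$. Let $B^\pm_K$ be the right side of the clause for $K^\pm_t$, with hats
erased and with each $M^\pm_t$, for an immediate subformula $M$ of $K$,
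replaced by $a^\pm_M$. For each such atom $a$ and its formula $B$, add the
conjunct
\[
\neg\neg\bigl((a\rar_l B)\fand_m(B\rar_l a)\bigr)\fand_m(a\fdis_l\neg a).
\]
By induction on $K$, at a pair that restricts to $(J_V,I_V)$, the reducts of
these conjuncts are satisfied iff $J(a^\pm_K)=I(a^\pm_K)=V^\pm(t,K)$ for all
$K$. Now replace each formula $K^-_t$ inserted in $F^-_h$ by the hatted copy of
$a^-_K$. The resulting formula $H$ has linear size. At the pairs just
described, $H(J,I)$ and $H(I,I)$ are the same as for $F^-_h$, and $J$ and $I$
agree on the new atoms. By Lemma~\ref{lem:sim}, the preceding argument applies
with $R(H,e)$ in place of $R(F^-_h,e)$.

\emph{Necessity in (a) and (b).} Assume that no member of $\cB$ has a left
jump, or that all members are continuous, respectively. Fix a countable $\cK$,
which we may assume to contain $\half$. Up to renaming of auxiliary atoms,
there are countably many formulas $G^0,G^1,\dots$ over $\cB$ and the symbol
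$\odot$ with constants in $\cK$. Start from the stage
$(\cE_0,W_0)=(\emptyset,(0,\half))$, and obtain $(\cE_{k+1},W_{k+1})$ by
applying Lemma~\ref{lem:stage} to $G^k$ and $(\cE_k,W_k)$. The family
$\cE=\bigcup_k\cE_k$ is a completion of every stage. So no formula $G^k_\cE$ is
a modular, respectively projective, translation of $F_\cE$. The only atom of
$F_\cE$ is $p$, and its operators are $\fdis_l$ and the Lipschitz operator
$\odot_\cE$, which could be chosen as a conjunction or as an implication.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cx}}

We use the following result \cite[Proposition~2.1]{ss}: it is
$\exists\forall\mathbb R$-complete to decide sentences
$\exists\mathbf x\,\forall\mathbf y\ f(\mathbf x,\mathbf y)<0$ over
$\mathbb R$, where $f$ is an integer polynomial of degree at most $8$.

\thmCx*

\begin{proof}
Theorem~\ref{thm:main} reduces (i) to (ii), since $\tr$ is computable in
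polynomial time. It also reduces (ii) to (i). If $F$ has no strong negation,
then $\tr(F)=F$, and the stable models of $\{F\}\cup\Con$ are those of $F$,
extended by $0$ on the atoms $np$.

To reduce (ii) to (iii), let $H$ be the formula of quadratic size that defines
$G_h$, from the proof of Theorem~\ref{thm:rep}. Then $G$ has a stable model iff
there is $I$ such that, for all $J$, $H(I,I)=1$ and $J<I$ implies $H(J,I)<1$.

To reduce (iii) to (ii), consider
$\exists\mathbf x\,\forall\mathbf y\,\varphi(\mathbf x,\mathbf y)$ with
$\varphi$ quantifier-free. Let $\tau$ consist of $\mathbf x$, $\mathbf y$ and
one more atom $e$. Apply Corollary~\ref{cor:qf} to the condition that $I$ is
$1$ on $e$ and $\mathbf y$, and that
\[
J=I,\qquad\text{or}\qquad
J(e)=0\text{ and }\varphi(I(\mathbf x),J(\mathbf y))\text{ is false.}
\]
The models of the resulting formula are the interpretations that are $1$ on $e$
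and $\mathbf y$. For such an $I$, the tuple $J(\mathbf y)$ ranges over the
whole cube as $J\le I$ varies. So $I$ is stable iff
$\forall\mathbf y\,\varphi(I(\mathbf x),\mathbf y)$ holds.

For the last claim it suffices to consider (iii). The graph of each operator in
Figure~\ref{fig:ops} has a quantifier-free definition over $\mathbb R$.
Restricting the quantifiers to $[0,1]$ and introducing a universally quantified
variable for the value of each subterm shows membership in
$\exists\forall\mathbb R$.

For hardness, take $f$ as above. Substitute $(2u_i-1)/\alpha$ for $x_i$ and
$(2v_j-1)/\beta$ for $y_j$, and multiply by $(\alpha\beta)^8$. This gives, in
polynomial time, an integer polynomial $g$ of degree at most $16$. The
substituted tuples cover all real tuples as $u_i,v_j$ range over $[0,1]$ and
$\alpha,\beta$ over $(0,1]$. So the given sentence is equivalent to
\[
\exists\mathbf u,\alpha\ \forall\mathbf v,\beta\
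\bigl(\alpha>0\wedge(\beta=0\vee g<0)\bigr)
\]
over $[0,1]$. Write $g=g^+-g^-$, where $g^+$ and $g^-$ have nonnegative
coefficients, and let $M$ be $1$ plus the sum of all these coefficients. On the
unit cube, $g^+/M$ and $g^-/M$ are computed by terms built from rational
constants, $\fand_p$ and $\fdis_l$, because no partial sum exceeds $1$.
Replacing $g<0$ by $g^+/M<g^-/M$ gives an instance of (iii).
\end{proof}

\end{document}
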